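# Sharp smoothness threshold for memorization in WGANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the latent and output spaces are univariate, the optimal Lipschitz generator of a Wasserstein GAN (WGAN) can return a training point with positive probability. We determine how much smoothness is needed to suppress these exact copies. The latent space is univariate, and the derivative of the generator lies in a ball of a reproducing kernel Hilbert space whose kernel has Fourier transform $\prod_k(1+a_k^2\xi^2)^{-1}$. This family runs from Sobolev to Gevrey and analytic classes. Its nonconstant members can produce atoms exactly when $\sum_k a_k<\infty$, but we show that the threshold for the *optimal* generator is $\sum_k ka_k<\infty$. If this series converges, then in every output dimension all minimizers put mass $1-O(1/K)$ on the sample, where $1/K$ is the bandwidth. If it diverges, then for every univariate sample and every $K$, no minimizer has an atom. On the Gevrey scale, the transition is at order $2$. The proof rests on a unique continuation theorem that holds beyond quasi-analyticity.

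## 1 Introduction

Generative adversarial networks (Goodfellow et al., 2014) and their Wasserstein version (Arjovsky et al., 2017) are meant to produce new observations, yet they are trained to approach the empirical measure. It is therefore natural to ask which constraints on the generator keep it from copying the data.

Let $X_1,\dots,X_n\in\mathbb R^d$ be distinct, with $n\ge2$, and let $\mu_n$ be their empirical measure. Let $U$ be uniform on $[0,1]$, and write $G_{\sharp U}$ for the law of $G(U)$. The $1$-Wasserstein distance for the Euclidean norm $\|\cdot\|$ is denoted by $W_1$. Given a class $\mathcal S_K$ of maps from $[0,1]$ to $\mathbb R^d$, an optimal generator is a solution of

$$\widehat G_K\in\operatorname*{arg\,min}_{G\in\mathcal S_K}W_1(G_{\sharp U},\mu_n).\tag{1}$$

Stéphanovitch et al. (2022) solve this problem for the class of all $K$-Lipschitz maps, when $d=1$ and $K$ is large. The optimal distribution has an atom of mass $1/n-O(1/K)$ at each $X_i$. For $d>1$, they construct a generator with the same property that attains the infimum over a subclass. They leave smoother generators aside, observe that trained networks smooth out the optimum, and propose to study whether such regularization reduces overfitting.

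We ask how far their conclusion extends as the generators become smoother. There is an obvious limit: in a quasi-analytic class, a nonconstant generator cannot produce an atom. One might expect the optimum to have atoms as soon as the class allows them. This turns out to be false.

Our classes are defined in Section 2 from a nonincreasing sequence $(a_k)$. Their members satisfy $\|G^{(j)}\|_\infty\le K^j/(a_1\cdots a_j)$, so that $a_k=k^{-s}$ gives a Gevrey class of order $s$. There are three regimes.

| Condition | Gevrey order | Nonconstant generators with atoms | Atoms of optimal generators |
|---|---|---|---|
| $\sum a_k=\infty$ | $s\le1$ | do not exist | none |
| $\sum a_k<\infty=\sum ka_k$ | $1<s\le2$ | exist | none if $d=1$ |
| $\sum ka_k<\infty$ | $s>2$ | exist | total mass $1-O(1/K)$, for all $d$ |

Smooth generators have been studied for their statistical rates by Luise et al. (2020), Schreuder et al. (2021), and Stéphanovitch et al. (2023). Issenhuth et al. (2023) describe the latent geometry of Lipschitz generators, and Vardanyan et al. (2024) prevent replication by requiring a Lipschitz left inverse. The closest analytic results concern problems of finite order, whose solutions can vanish identically after a finite time. This is the compact support phenomenon of Berkovitz and Pollard (1967) and Bernis (1984), which is related to Fuller's problem in optimal control (Zelikin and Borisov, 1994). To our knowledge, neither its extension to infinite order nor the point at which it stops was known.

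The paper is organized as follows.

1. Section 2 defines the classes and derives the optimality condition.
2. Section 3 proves a unique continuation theorem under the assumption $\sum ka_k=\infty$.
3. Section 4 deduces that, under this assumption, optimal distributions on the line are nonatomic.
4. Section 5 proves the converse in every dimension: if $\sum ka_k<\infty$, every optimal distribution has an atom of mass at least $1/n-O(1/K)$ at each $X_i$.

The three theorems are proved in the main text, and the other statements in the Appendix.

## 2 Smooth generators

Fix $1=a_1\ge a_2\ge\dots\ge0$ with $\sum a_k^2<\infty$, and set

$$L(\xi)=\prod_{k\ge1}(1+a_k^2\xi^2),\qquad \ell=\log L .$$

Let $\kappa$ be the density of $\sum_k a_k(E_k-E_k')$, where the $E_k,E_k'$ are independent standard exponential variables. With the convention $\hat y(\xi)=\int y(t)e^{-\mathrm i\xi t}dt$, we have $\hat\kappa=1/L$. The associated reproducing kernel Hilbert space $\mathcal H$ consists of the continuous functions $y\in L^2(\mathbb R,\mathbb R^d)$ for which

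$$\|y\|_{\mathcal H}^2=\frac1{2\pi}\int_{\mathbb R}L(\xi)\|\hat y(\xi)\|^2d\xi<\infty .$$

The $K$-Lipschitz generators are the maps $u\mapsto g(Ku)$ with $\|g'\|_\infty\le1$. We replace the supremum norm by that of $\mathcal H$:

$$\mathcal S_K=\big\{u\in[0,1]\mapsto g(Ku)\ :\ g\in C^1(\mathbb R,\mathbb R^d),\ \|g'\|_{\mathcal H}\le1\big\}.$$

Changing the radius of the ball amounts to rescaling the sample. Sequences with values in $\{0,1\}$ give Sobolev spaces of all positive integer orders, and $\kappa$ is then a Matérn kernel. By Schoenberg (1951), every even totally positive density is a rescaled $\kappa$, apart from those with a Gaussian factor, whose spaces contain only analytic functions.

We shall use two properties of $\ell'(\xi)=\sum_k 2a_k^2\xi/(1+a_k^2\xi^2)$. First,

$$\xi\ell'(\xi)\ \text{is nondecreasing and}\ \ell'(\xi)/\xi\ \text{is nonincreasing on }(0,\infty).\tag{2}$$

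Second, termwise integration gives $\int_0^\infty\ell'^2=2\pi\sum_{j,k}a_ja_k/(a_j+a_k)$, with $0/0=0$. Each fraction lies between $\frac12\min(a_j,a_k)$ and $\min(a_j,a_k)$, so

$$\int_0^\infty\ell'(\xi)^2d\xi<\infty\iff\sum_kka_k<\infty.\tag{3}$$

Throughout, $C$ denotes constants that depend only on the sample and on $(a_k)$.

**Proposition 1.**

1. *If $G\in\mathcal S_K$ and $a_j>0$, then $\|G^{(j)}\|_\infty\le K^j/(a_1\cdots a_j)$. In particular, $G$ is $K$-Lipschitz.*
2. *If $\sum a_k=\infty$, then $G_{\sharp U}$ is nonatomic for every nonconstant $G\in\mathcal S_K$.*
3. *If $\sum a_k<\infty$, then for every $K>0$ there is $G\in\mathcal S_K$ with $W_1(G_{\sharp U},\mu_n)\le C/K$ and $G_{\sharp U}(\{X_i\})\ge1/n-C/K$ for all $i$.*

The analysis of the minimizers starts from the following optimality condition.

**Lemma 2.** *Problem (1) has a solution, and no solution is constant. Let $\widehat G_K=g(K\cdot)$ be a solution, with $\|g'\|_{\mathcal H}\le1$. There is a partition of $[0,K]$ into sets $A_1,\dots,A_n$ of measure $K/n$ such that*

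$$K\,W_1(\widehat G_{K\sharp U},\mu_n)=\sum_{i=1}^n\int_{A_i}\|g(t)-X_i\|dt.\tag{4}$$

*Moreover, there are $\gamma>0$ and a measurable $\zeta:\mathbb R\to\mathbb R^d$, vanishing outside $[0,K]$, such that*

$$\gamma g''=\kappa*\zeta,\qquad\|\zeta\|\le1,\qquad\zeta\cdot(g-X_i)=\|g-X_i\|\ \text{ a.e. on }A_i.\tag{5}$$

Let $f$ be any Kantorovich potential, that is, a $1$-Lipschitz function with $\int f\,d(\widehat G_{K\sharp U}-\mu_n)=W_1(\widehat G_{K\sharp U},\mu_n)$. Then (4) implies

$$f(g(t))-f(X_i)=\|g(t)-X_i\|\quad\text{for a.e. }t\in A_i.\tag{6}$$

## 3 A general result in unique continuation

In this section, functions are real-valued and $\sum ka_k=\infty$. In particular, all the $a_k$ are positive.

The idea is as follows. The zeros of $\kappa*\zeta$ force $\zeta$ to switch values, and the forced switches are more spread out than the zeros. If $\zeta$ can switch only at zeros, then the zeros must themselves be spread out, which keeps them from accumulating. Counting zeros is a classical approach to quasi-analyticity (Bang, 1953). The additional information here is that $|\zeta|$ is maximal between the zeros.

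The forced switches are described by the canonical points of $L^1$ approximation theory. The next lemma collects properties of a classical type (Karlin, 1968; Krein and Nudelman, 1977; Bojanov, 1999), which we prove in the form needed.

**Lemma 3.** *For $z=(z_1<\dots<z_m)$, there is a unique step function $s_z$ with values $\pm1$, equal to $1$ near $-\infty$, with exactly $m$ switching points $\eta_1(z)<\dots<\eta_m(z)$, such that $\kappa*s_z$ vanishes at $z_1,\dots,z_m$. It has the following properties.*

1. *Let $|\zeta|\le1$, and suppose that $\kappa*\zeta$ has infinitely many zeros, among them $z_1,\dots,z_m$. Then on no interval $(\eta_j(z),\eta_{j+1}(z))$ is $\zeta$ a.e. equal to $1$, or a.e. equal to $-1$.*
2. *If $z_j\le\tilde z_j$ for all $j$, then $\eta_j(z)\le\eta_j(\tilde z)$ for all $j$.*
3. *For each $\delta>0$ there is $N(\delta)$, independent of $m$ and $z$, with the following property. If $t_1<z_1$ and $s_z$ is constant on $(t_1-\delta,t_1+\delta)$, then at most $N(\delta)$ switching points lie below $t_1$.*

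We next construct a configuration of zeros whose switching points can be located. Given an integer $M\ge1$ and $\xi>0$, put $b=\ell'(\xi)$ and

$$\Theta(t)=\xi t+2M\arctan\frac t{2b},\qquad\Psi(t)=\xi t+M\arctan\frac tb+M\arctan\frac t{3b}.$$

For large $\xi$, convolution with $\kappa$ turns a square wave of phase $\Theta$ into a wave of phase close to $\Psi$. This gives the following statement.

**Lemma 4.** *For each $M$ and all sufficiently large $\xi$, there is an increasing sequence $(\tilde z_j)_{j\in\mathbb Z}$ with $\Psi(\tilde z_j)>(j-\frac12)\pi$ such that, for every $J\ge1$, the vector $\tilde z=(\tilde z_j)_{|j|<J}$ satisfies*

$$\Theta(\eta_k(\tilde z))\le(k-J)\pi,\qquad1\le k\le J.$$

For $\tau>0$, the function $a\mapsto\arctan(\tau/a)$ is strictly convex on $(0,\infty)$. Hence there is an absolute constant $c_0>0$ such that

$$\Theta-\Psi\ge c_0M\quad\text{on }[-2b,-b].\tag{7}$$

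**Theorem 5.** *Assume that $\sum ka_k=\infty$. Let $\zeta:\mathbb R\to[-1,1]$ be measurable, and let $x''=\kappa*\zeta$ on an open interval $I$. Suppose that on each subinterval of $I$ where $x$ has no zero, either $\zeta=1$ a.e. or $\zeta=-1$ a.e. Then either $x\equiv0$ on $I$, or the zeros of $x$ have no accumulation point in $I$.*

**Proof.** Suppose that neither conclusion holds. After a reflection if necessary, there are $\alpha<\beta<t_\infty$ in $I$ such that $x$ has no zero in $[\alpha,\beta]$ and infinitely many in $(\beta,t_\infty)$.

Let $Z(t)$ be the number of zeros of $x$ in $(\beta,\min(t,t_\infty))$. This function is nondecreasing and lower semicontinuous. It vanishes for $t\le\beta$ and is infinite for $t\ge t_\infty$. By Rolle's theorem, $y=\kappa*\zeta$ has at least $Z(t)-2$ zeros in $(\beta,t)$. In particular, $y$ has infinitely many zeros.

*Step 1: an upper bound on the number of switches.* Let $z$ be any finite set of zeros of $y$ in $(\beta,\infty)$. By Lemma 3(1) and the hypothesis, each interval $(\eta_j(z),\eta_{j+1}(z))$ contained in $I$ contains a zero of $x$. So $[\alpha,\beta]$ contains at most one switching point, and $s_z$ is constant on one of its two open halves. Apply Lemma 3(3) at the midpoint of that half. With $N=N((\beta-\alpha)/4)+1$, we obtain

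$$\#\{j:\eta_j(z)\le t\}\le Z(t)+N,\qquad t<t_\infty.\tag{8}$$

The number $N$ does not depend on $z$. Fix $M$ with $c_0M>\pi(N+4)$.

*Step 2: comparison.* For $\xi>0$, let $t(\xi)\in[\beta,t_\infty)$ minimize $\pi Z(t)-\xi t$ over $\mathbb R$. Put $b=\ell'(\xi)$ and $\xi^+=\xi+2M/b$. We claim that, for all large $\xi$,

$$t(\xi^+)>t(\xi)+b.\tag{9}$$

Suppose not, and move the origin so that $t(\xi)=-2b$. Let $t^*$ minimize $Z-\Psi/\pi$, and let $V$ be the minimum value. Since $\xi<\Psi'<\xi^+$, comparison of the three minimization problems gives

$$-2b=t(\xi)\le t^*\le t(\xi^+)\le-b.$$

Set $J=\lfloor V\rfloor-2$ and $k=\lfloor J+\Theta(t^*)/\pi\rfloor$. Then $k\le J$, because $\Theta(t^*)<0$. By (7),

$$k>V-4+\frac{\Theta(t^*)}\pi=Z(t^*)-4+\frac{\Theta(t^*)-\Psi(t^*)}\pi>Z(t^*)+N.\tag{10}$$

Thus $1\le k\le J$.

The points of Lemma 4 satisfy $Z(\tilde z_j)\ge V+\Psi(\tilde z_j)/\pi>V+j-\frac12$. Hence $y$ has at least $J+j$ zeros in $(\beta,\tilde z_j)$. For $j=1-J,\dots,J-1$ in turn, choose one that has not yet been chosen. After sorting, this gives zeros $z_1<\dots<z_{2J-1}$ with $z_{J+j}\le\tilde z_j$. By Lemmas 3(2) and 4,

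$$\Theta(\eta_k(z))\le\Theta(\eta_k(\tilde z))\le(k-J)\pi\le\Theta(t^*).$$

So $\eta_k(z)\le t^*$, and (8) gives $k\le Z(t^*)+N$. This contradicts (10) and proves (9).

*Step 3: summation.* Since all the $a_k$ are positive, $\xi\ell'(\xi)\to\infty$. Choose $\xi_0$ such that (9) and $\xi\ell'(\xi)\ge2M$ hold for all $\xi\ge\xi_0$, and define $\xi_{r+1}=\xi_r^+$. By (9),

$$\sum_r\ell'(\xi_r)\le t_\infty-\beta.$$

In particular, $\xi_r\to\infty$. As $\xi_{r+1}\le2\xi_r$, property (2) gives $\ell'\le2\ell'(\xi_r)$ on $[\xi_r,\xi_{r+1}]$. Therefore

$$\int_{\xi_0}^\infty\ell'(\xi)^2d\xi\le8M\sum_r\ell'(\xi_r)<\infty.$$

Since $\ell'$ is bounded on $[0,\xi_0]$, this contradicts (3). ∎

## 4 Finite sample analysis in a univariate output space

**Theorem 6.** *Assume that $\sum ka_k=\infty$ and that $d=1$, or more generally that the sample lies on a line. Then, for every $K>0$ and every solution $\widehat G_K$ of Problem (1), no level set of $\widehat G_K$ has an accumulation point in $(0,1)$. In particular, $\widehat G_{K\sharp U}$ is nonatomic.*

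**Proof.** Orthogonal projection onto the line preserves $\mathcal S_K$. It strictly lowers the right-hand side of (4) unless $\widehat G_K$ already takes its values in the line. We may thus assume that $d=1$.

Let $F$ and $F_n$ be the distribution functions of $\widehat G_{K\sharp U}$ and $\mu_n$. Since $W_1=\int|F_n-F|$, a primitive $f$ of $\operatorname{sgn}(F_n-F)$ is a Kantorovich potential. The range of $\widehat G_K$ is a nondegenerate compact interval, on which $F$ is strictly increasing.

Fix a level $c$. For small $\varepsilon$, the intervals $(c-\varepsilon,c)$ and $(c,c+\varepsilon)$ contain no sample point. Moreover, each of them either misses the range, or is an interval on which $f'$ is constant and equal to $1$ or $-1$.

Consider $t\in A_i$ satisfying (5), (6) and $0<|g(t)-c|<\varepsilon$. By (6), $f$ has slope $\operatorname{sgn}(g(t)-X_i)=\zeta(t)$ between $X_i$ and $g(t)$. Hence $\zeta(t)=f'(g(t))$.

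It follows that $x=\gamma(g-c)$ satisfies the hypotheses of Theorem 5 on every open subinterval of $(0,K)$ where $|g-c|<\varepsilon$. The set of accumulation points of $g^{-1}(c)$ in $(0,K)$ is therefore open as well as closed. Since $\widehat G_K$ is not constant, this set is empty. ∎

For $a_k=k^{-s}$ with $1<s\le2$, Proposition 1 provides generators that copy the sample with probability $1-O(1/K)$. By Theorem 6, an optimal generator copies it with probability zero, however large $K$ is.

## 5 Finite sample analysis in a multivariate output space

We now allow any $d\ge1$ and assume that $\sum ka_k<\infty$. Let $g,\gamma,\zeta,A_i$ be as in Lemma 2, and let $\Delta=\min_{i\ne j}\|X_i-X_j\|$.

### 5.1 Two estimates

The first estimate shows that mass generated near a sample point is transported to that point.

**Lemma 7.** *There is $K_0$, depending only on the sample and on $(a_k)$, such that the following holds for $K\ge K_0$. We have $\gamma\le C$, and almost every $t\in[0,K]$ with $\|g(t)-X_i\|\le\Delta/4$ belongs to $A_i$.*

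The second is a localized energy inequality. Its proof uses conjugation by exponential weights, as in Combes and Thomas (1973).

**Lemma 8.** *There is a nondecreasing sequence $B_j\ge2^j$, depending only on the sample and on $(a_k)$, with $\sum_{j\ge0}2^{-j}\log B_j<\infty$ and the following property. For $K\ge K_0$, $1\le i\le n$, $t_0\in\mathbb R$ and $j\ge0$, the function $x=g-X_i$ satisfies*

$$\int_{\mathbb R}\frac{\zeta(t)\cdot x(t)-B_j\|x(t)\|^2}{\cosh(2^{j+1}(t-t_0))}\,dt\le0.\tag{11}$$

### 5.2 A lower bound on the atoms

**Theorem 9.** *Assume that $\sum ka_k<\infty$. For every $K>0$ and every solution $\widehat G_K$ of Problem (1),*

$$\widehat G_{K\sharp U}(\{X_i\})\ge\frac1n-\frac CK,\qquad i=1,\dots,n.$$

**Proof.** By enlarging $C$, we may assume that $K\ge K_0$. Put

$$\varepsilon_j=\frac1{2B_j},\qquad\delta_j=2^{-j}\log(1280B_{j+1}^3),\qquad\rho_j=\sum_{l\ge j}\delta_l,\qquad\varepsilon=\min(\varepsilon_0,\Delta/4).$$

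By Lemma 8, $\rho_0$ is finite. We first show that

$$\|g-X_i\|\le\varepsilon\ \text{ on }[t^*-\rho_0,t^*+\rho_0]\subseteq[0,K]\quad\Longrightarrow\quad g(t^*)=X_i.\tag{12}$$

The function $x=g-X_i$ is $1$-Lipschitz on $\mathbb R$. By (5) and Lemma 7, $\zeta\cdot x=\|x\|$ a.e. on the interval in (12). We prove by induction that $\|x\|\le\varepsilon_j$ on $[t^*-\rho_j,t^*+\rho_j]$. The case $j=0$ is given.

Assume the bound for $j$. Let $|t_0-t^*|\le\rho_{j+1}$, and write $\theta(t)=1/\cosh(2^{j+1}(t-t_0))$. For $|t-t_0|\le\delta_j$, the numerator in (11) is at least $\|x\|/2$. Elsewhere it is at least $-2B_j(1+|t-t_0|)^2$, and

$$\theta(t)\le2e^{-2^j\delta_j}e^{-|t-t_0|}.$$

Since $\int_{\mathbb R}(1+|t|)^2e^{-|t|}dt=10$, inequality (11) yields

$$\int_{|t-t_0|\le\delta_j}\theta\|x\|\,dt\le80B_je^{-2^j\delta_j}\le\frac{\varepsilon_{j+1}^2}4.$$

Let $v=\|x(t_0)\|$, so that $v\le2^{-j-1}\le\delta_j$. For $|t-t_0|\le v/2$, we have $\|x(t)\|\ge v/2$ and $\theta(t)\ge1/2$. The last integral is thus at least $v^2/4$, whence $v\le\varepsilon_{j+1}$. This completes the induction and proves (12).

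Now let $r(t)=\min_i\|g(t)-X_i\|$. By (4) and Proposition 1(3), $\int_0^Kr\le C$. Suppose that $t\in[\rho_0+1,K-\rho_0-1]$ and $r(t)>0$. The closed balls of radius $\varepsilon$ around the sample points are disjoint, so (12) shows that $r>\varepsilon$ somewhere in $[t-\rho_0,t+\rho_0]$. As $r$ is $1$-Lipschitz,

$$\int_{t-\rho_0-1}^{t+\rho_0+1}r\ge\varepsilon^2.$$

By Fubini's theorem, the set $\{t\in[0,K]:r(t)>0\}$ has measure at most $C$. By Lemma 7, $g=X_i$ almost everywhere on the remainder of $A_i$. Dividing by $K$ concludes the proof. ∎

The order $1/K$ cannot be improved. Indeed, a $K$-Lipschitz generator that visits two sample points spends a time at least $\Delta/K$ outside the sample.

Theorem 9 also shows that the assumption of Theorem 5 is necessary. If its conclusion held for some sequence with $\sum ka_k<\infty$, the proof of Theorem 6 would exclude the atoms just found.

## 6 Conclusion

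For the classes $\mathcal S_K$, optimal WGANs have atoms at every sample point, for all samples and all large $K$, if and only if $\sum ka_k<\infty$. The memorization found by Stéphanovitch et al. (2022) thus survives in the Sobolev classes of every order and in the Gevrey classes of order $s>2$. It stops at $s=2$, although generators that copy the data remain available for all $s>1$.

These results concern exact copies. When $1<s\le2$, the optimal distribution is still within $O(1/K)$ of $\mu_n$ in $W_1$, so most generated points lie close to the sample. We have not tracked the dependence of the constants on $n$. We also do not know whether Theorem 6 holds for samples that are not collinear, since its proof counts sign changes. Finally, it is open whether the same threshold applies to balls defined by supremum norms or to latent spaces of higher dimension.

## Appendix A. Proof of Proposition 1

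*Proof of (1).* We have $L(\xi)\ge(1+\xi^2)(a_1\cdots a_j)^2\xi^{2j-2}$. Fourier inversion and the Cauchy–Schwarz inequality give $\|g^{(j)}\|_\infty\le\|g'\|_{\mathcal H}/(a_1\cdots a_j)$ on all of $\mathbb R$.

*Proof of (2).* At an accumulation point of a level set, all derivatives of $G$ vanish. By the Denjoy–Carleman theorem (Hörmander, 1990, Section 1.3), if $\sum a_k=\infty$, a function satisfying the bounds of part 1 is determined by its Taylor series at one point. So $G$ is constant.

*Proof of (3).* We use the classical convolution of box functions. Let $\omega$ be the density of $V_0+2\sum a_kV_k$, where the $V_k$ are independent and uniform on $[-1,1]$. It has compact support. Since

$$(1+u^2)\frac{\sin^22u}{4u^2}\le\cos^2u+\sin^2u\cos^2u\le1,$$

we have $L(\xi)|\hat\omega(\xi)|^2\le\xi^{-2}\sin^2\xi$, so $\|\omega\|_{\mathcal H}<\infty$. For $b\ge1$, define

$$g(t)=X_1+\sum_{i=1}^{n-1}(X_{i+1}-X_i)\int_{-\infty}^{(t-iK/n)/b}\omega.$$

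Then $\|g'\|_{\mathcal H}\le b^{-1/2}\|\omega\|_{\mathcal H}\sum_i\|X_{i+1}-X_i\|$, which is at most $1$ for a suitable $b$ independent of $K$. The function $g$ is bounded by $C$, and it equals $X_i$ on $[(i-1)K/n,iK/n]$ outside a set of measure at most $C$. Both claims follow. ∎

## Appendix B. Proof of Lemma 2

Along a minimizing sequence, the values $g(0)$ are bounded, and a subsequence of the derivatives converges weakly in $\mathcal H$. A further subsequence of the functions converges uniformly on $[0,K]$, and its limit is a minimizer.

An optimal transport plan gives measurable weights $p_i\ge0$ on $[0,K]$ with $\sum p_i=1$, $\int p_i=K/n$, and $KW_1=\sum_i\int p_i\|g-X_i\|$. On a nonatomic measure space, such weights can be replaced by the indicators of a partition while preserving their integrals against finitely many integrable functions (Dvoretzky et al., 1951). This gives (4).

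Consequently, $g$ minimizes the continuous convex functional $h\mapsto\sum_i\int_{A_i}\|h-X_i\|$ under the strictly feasible constraint $\|h'\|_{\mathcal H}^2\le1$. The Lagrange multiplier rule gives $\gamma\ge0$ and a subgradient $\zeta$, satisfying the last two conditions in (5), such that

$$\gamma\langle g',h'\rangle_{\mathcal H}+\int_0^K\zeta\cdot h=0\qquad\text{whenever }h'\in\mathcal H.$$

Extend $\zeta$ by zero. Testing with smooth, compactly supported $\hat h$ gives

$$\hat\zeta(\xi)=\mathrm i\gamma\,\xi L(\xi)\widehat{g'}(\xi),\tag{13}$$

that is, $\gamma g''=\kappa*\zeta$.

If $\zeta=0$ a.e., then $g=X_i$ a.e. on each $A_i$, which is impossible for a continuous function. Hence $\gamma>0$ and $g'\not\equiv0$. A constant minimizer could be represented by a function $g$ that is constant on all of $\mathbb R$, so there is none. ∎

## Appendix C. Proof of Lemma 3

The kernel $\kappa$ has infinitely many exponential factors of each sign. By Schoenberg and Whitney (1953), $\det(\kappa(t_i-u_j))>0$ for all strictly increasing finite sequences $(t_i)$ and $(u_j)$ of equal length. This has the following standard consequence.

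**(V)** *Let $h$ be bounded and not a.e. zero. Suppose that $\mathbb R$ splits into consecutive intervals $I_0,\dots,I_m$ with $(-1)^jh\ge0$ on $I_j$. Then $\kappa*h$ has at most $m$ zeros. If it has exactly $m$, it is positive before the first and changes sign at each.*

To see this, merge intervals so that $h$ is nontrivial on each. If any merging is needed, it lowers $m$, possibly after replacing $h$ by $-h$. For $t_0<\dots<t_m$, the matrix with entries $\kappa*(|h|1_{I_j})(t_i)$ then has positive minors, so its inverse has checkerboard signs. The first row of the inverse gives $1=\sum_ic_i(-1)^i\kappa*h(t_i)$ with all $c_i>0$. Both assertions follow.

*Existence, uniqueness, and (1).* Any $m$ integrable functions are orthogonal to some $\pm1$-valued step function with at most $m$ switches (Hobby and Rice, 1965). Apply this to the functions $\kappa(z_i-\cdot)$ to obtain $s_z$. By (V), it has exactly $m$ switches.

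Suppose that $|\zeta|\le1$, that $\kappa*\zeta$ vanishes on $z$, and that $\zeta$ equals $1$, or $-1$, on one of the $m+1$ intervals of constancy of $s_z$. One of the functions $s_z\pm\zeta$ vanishes on that interval and weakly has the sign of $s_z$ elsewhere. It has at most $m-1$ sign changes, while its convolution with $\kappa$ has $m$ zeros. By (V), it is zero, so $\zeta=\pm s_z$.

This proves (1), since $\kappa*s_z$ has only $m$ zeros. It also proves uniqueness, since $m$ switching points cannot meet $m+1$ disjoint open intervals.

*Proof of (2).* By moving the coordinates one at a time, starting with the last, we may assume that $z$ and $\tilde z$ differ only in that $z_i<\tilde z_i$. Write $s=s_z$ and $\tilde s=s_{\tilde z}$, with switching points $\eta_j$ and $\tilde\eta_j$. By (V), $s\ne\tilde s$, and both $s+\tilde s$ and $s-\tilde s$ have at least $m-1$ sign changes.

List the $2m$ switching points in nondecreasing order and group them into $m$ consecutive pairs. Call a pair mixed if it contains one point from each function. The sum $s+\tilde s$ changes sign only across mixed pairs, so at most one pair is unmixed. The number of unmixed pairs is even, hence zero.

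The $j$th pair is therefore $\{\eta_j,\tilde\eta_j\}$. The difference $s-\tilde s$ has sign $(-1)^j\operatorname{sgn}(\tilde\eta_j-\eta_j)$ between these two points, and it vanishes outside the pairs. Thus all the $\tilde\eta_j-\eta_j$ have the same nonzero sign $\epsilon$.

By (V), $\kappa*(s-\tilde s)(z_i)$ has sign $(-1)^i\epsilon$. It also equals $-\kappa*\tilde s(z_i)$, which has sign $(-1)^i$. Hence $\epsilon=1$.

*Proof of (3).* Let $S(h)$ be the number of strict sign changes of $h$ on $[t_1,\infty)$. Put $(b_j)=(a_1,-a_1,a_2,-a_2,\dots)$ and $T_jh(t)=\mathbb E\,h(t-b_jE_j)$. For bounded, piecewise continuous $h$, the function $u=e^{t/b_j}T_jh$ satisfies $b_ju'=e^{t/b_j}h$. Rolle's argument gives $S(T_jh)\le S(h)+1$.

This improves to $S(T_jh)\le S(h)$ when $h$ is continuous at $t_1$ and $h(t_1)T_jh(t_1)>0$. Indeed, if $b_j>0$, then $u$ and $u'$ have the same sign at $t_1$. If $b_j<0$, then $u$ tends to zero at $+\infty$. In either case $u'$ has at least as many sign changes as $u$.

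Choose $N=N(\delta)$ such that $Y_q=\sum_{j=N+1}^qb_jE_j$ satisfies $\mathbb EY_q^2<\delta^2/2$ for all $q>N$. This is possible because $\mathbb EY_q^2\le b_{N+1}^2+\sum_{j>N}b_j^2$. Then $\mathbb P(|Y_q|\ge\delta)<1/2$, so every $T_q\cdots T_{N+1}s_z(t_1)$ has the sign of $s_z(t_1)$.

The operators commute. Applying $T_{N+1},\dots,T_q$ first and $T_1,\dots,T_N$ afterwards gives

$$S(T_1\cdots T_qs_z)\le S(s_z)+N.$$

As $q\to\infty$, these functions converge pointwise to $\kappa*s_z$, so $S(\kappa*s_z)\le S(s_z)+N$. By (V), $S(\kappa*s_z)=m$. Hence at least $m-N$ switching points lie above $t_1$. ∎

## Appendix D. Proof of Lemma 4

Put $\nu=\xi b$, which tends to infinity with $\xi$. By (2), for $u\ge1$,

$$\nu\log u\le\ell(u\xi)-\ell(\xi)\le\tfrac\nu2(u^2-1).\tag{14}$$

For $\operatorname{Im}\tau\ge0$, let

$$R(\tau)=\frac{2+\mathrm i\tau}{2-\mathrm i\tau}=-1+4\int_0^\infty e^{-2v}e^{\mathrm i\tau v}dv.$$

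For integers $p\ge1$, it follows that $R(\tau)^p=(-1)^p+\int_0^\infty\phi_p(v)e^{\mathrm i\tau v}dv$ with $\phi_p\in L^1\cap L^2$. On the real line, $|R|=1$ and $|R^p-(-1)^p|\le p|R+1|$. Plancherel's theorem gives $\|\phi_p\|_2\le2p$.

Since $e^{\mathrm il\Theta(t)}=e^{\mathrm il\xi t}R(t/b)^{lM}$, for every integer $l\ge1$ we have

$$L(\xi)\,\kappa*e^{\mathrm il\Theta}(t)=e^{\mathrm il\xi t}\Big[(-1)^{lM}\frac{L(\xi)}{L(l\xi)}+\int_0^\infty\phi_{lM}(v)e^{\mathrm itv/b}\frac{L(\xi)}{L((l+v/\nu)\xi)}dv\Big].$$

For $\nu\ge1$, (14) and the Cauchy–Schwarz inequality bound the modulus of the bracket by $3Ml^{3/2-\nu}$. The sum of these bounds over $l\ge3$ tends to zero as $\xi\to\infty$.

For $l=1$, the ratio inside the integral is at most $1$ and tends to $e^{-v}$, again by (14). The bracket is then $R(t/b+\mathrm i)^M+o(1)$, uniformly in $t$. For real $\tau$, the number

$$R(\tau+\mathrm i)=\frac{1+\mathrm i\tau}{3-\mathrm i\tau}$$

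has modulus at least $1/3$ and argument $\arctan\tau+\arctan(\tau/3)$.

Let $\tilde\zeta=\operatorname{sgn}\sin\Theta=\frac4\pi\sum_{l\text{ odd}}l^{-1}\sin l\Theta$. This series has uniformly bounded partial sums, so it can be convolved term by term. We obtain, uniformly in $t$,

$$\frac\pi4L(\xi)\,\kappa*\tilde\zeta(t)=|R(t/b+\mathrm i)|^M\sin\Psi(t)+o(1).$$

For large $\xi$, the odd function $\kappa*\tilde\zeta$ therefore has zeros $\tilde z_j$ with $|\Psi(\tilde z_j)-j\pi|<\pi/2$ and $\tilde z_{-j}=-\tilde z_j$.

By uniqueness in Lemma 3, the switching points associated with $\tilde z=(\tilde z_j)_{|j|<J}$ are symmetric, so $\eta_J(\tilde z)=0$. By Lemma 3(1), applied to $\tilde\zeta$, each open interval between consecutive switching points contains a point where $\Theta\in\pi\mathbb Z$. Since $\Theta$ is increasing and $\Theta(0)=0$, the conclusion follows. ∎

## Appendix E. Proof of Lemma 7

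Write $y=g'$, so that $\|y\|_2\le1$. By Proposition 1(3), both sides of (4) are at most $C$.

*The multiplier.* For large $K$, the curve $g([0,K])$ comes within $\Delta/4$ of every sample point. Thus $\|g-X_1\|$ crosses $[\Delta/4,3\Delta/4]$. During this crossing, $g$ is at distance at least $\Delta/4$ from the sample. With $v=\|y\|_\infty$, this gives $\Delta^2/(8v)\le C$, so $v$ is bounded below.

By (5), $\|y'\|_\infty\le1/\gamma$. Hence $\|y\|\ge v/2$ on an interval of length $\gamma v$, and $\gamma v^3/4\le\|y\|_2^2\le1$. Therefore $\gamma\le C$.

*The transport.* Let $f$ be a Kantorovich potential and $F=f\circ g$. We show that $F$ is almost constant on $[0,K]$. Lipschitz functions that agree on a set have the same derivative a.e. on it, so (5) and (6) give $F'=\zeta\cdot y$ a.e. on $[0,K]$.

Let $P(\xi)=\xi L(\xi)$, an odd function, and extend the dot product bilinearly to complex vectors. Use (13) and symmetrize under $\xi\mapsto\omega-\xi$:

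$$\int_0^KF'(t)e^{-\mathrm i\omega t}dt=\frac{\mathrm i\gamma}{4\pi}\int_{\mathbb R}\big(P(\xi)-P(\xi-\omega)\big)\,\hat y(\xi)\cdot\hat y(\omega-\xi)\,d\xi.$$

Since $|\ell'|\le\sum a_k$, we have $|P(\xi)-P(\xi-\omega)|\le C|\omega|(1+|P(\xi)|)$ for $|\omega|\le1$. For such $\omega$, (13) and the Cauchy–Schwarz inequality give

$$\Big|\int_0^KF'(t)e^{-\mathrm i\omega t}dt\Big|\le C|\omega|\big(\gamma\|y\|_2+\|\zeta\|_2\big)\|y\|_2\le C|\omega|\sqrt K.$$

Taking $\omega=0$ shows that $F(0)=F(K)$. Let $c_l=K^{-1}\int_0^KF(t)e^{-2\pi\mathrm ilt/K}dt$. For large $K$, integration by parts gives $|c_l|\le CK^{-1/2}$ when $0<|l|\le K^{2/3}$. Moreover,

$$\sum_l(2\pi l/K)^2|c_l|^2=\frac1K\int_0^KF'^2\le\frac1K.$$

Together these bounds give $K^{-1}\int_0^K|F-c_0|^2\le CK^{-1/3}$. Integrating over $A_i$ and using (4), we get $|f(X_i)-c_0|\le CK^{-1/6}$.

So $|f(X_i)-f(X_j)|<\Delta/2$ for all $i,j$ once $K$ is large. If $\|g(t)-X_i\|\le\Delta/4$ and $j\ne i$, then

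$$f(g(t))-f(X_j)<3\Delta/4\le\|g(t)-X_j\|.$$

By (6), almost no such $t$ belongs to $A_j$. ∎

## Appendix F. Proof of Lemma 8

*A bound on the symbol.* Let $Q_m(z)=z^2\prod_{k\le m}(1+a_k^2z^2)$ and $\ell^*(\xi)=\sup_{\eta\ge\xi}\ell'(\eta)$. By (2),

$$\ell^*(\xi)^2\le2\int_\xi^\infty\ell'(\eta)^2\frac{d\eta}\eta.$$

By (3) and Fubini's theorem, $\ell^*$ belongs to $L^2(0,\infty)$ and tends to zero.

Put $\sigma=2^j$, and let $\Xi_j$ be the least $\Xi\ge4\sigma$ with $\ell^*(\Xi)\le1/(2\sigma)$. For $\xi\ge\Xi_j$, summing the arguments of the factors gives

$$0\le\arg Q_m(\xi+\mathrm i\sigma)\le\frac{2\sigma}\xi+\sum_k\frac{2a_k^2\xi\sigma}{1+a_k^2(\xi^2-\sigma^2)}\le\frac12+\frac43\sigma\ell'(\xi)<\frac\pi2.$$

For $|\xi|\le\Xi_j$, we have $|Q_m(\xi+\mathrm i\sigma)|\le D_j:=4\Xi_j^2L(2\Xi_j)$. By symmetry,

$$\operatorname{Re}Q_m(\xi\pm\mathrm i\sigma)\ge-D_j\qquad\text{for all }\xi\in\mathbb R\text{ and all }m.\tag{15}$$

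The sequence $D_j$ is nondecreasing, with $D_j\ge2^j$ and $\log D_j\le2\ell(2\Xi_j)\le8\ell(\Xi_j)$. If $\Xi_j>\xi$, then $2^{-j}<4/\xi$ or $2^{-j}<2\ell^*(\xi)$. Consequently,

$$\sum_{j\ge0}2^{-j}\ell(\Xi_j)=\int_0^\infty\ell'(\xi)\sum_{j:\,\Xi_j>\xi}2^{-j}\,d\xi\le\int_0^\infty\ell'(\xi)\big(\min(2,8/\xi)+4\ell^*(\xi)\big)d\xi<\infty.$$

We take $B_j=\max(1,C)D_j$, where $C$ is the bound on $\gamma$ from Lemma 7.

*The inequality.* Move the origin to $t_0$, and write $\mathsf D=-\mathrm i\,d/dt$. By (5), $\gamma Q_m(\mathsf D)x=-\zeta_m$, where $\zeta_m$ is the convolution of $\zeta$ with the law of $\sum_{k>m}a_k(E_k-E_k')$. Thus $\zeta_m\to\zeta$ in $L^1$. Also by (5), the derivatives of $x$ of orders $1$ to $\deg Q_m$ are bounded.

Put $w=x/\cosh(2\sigma t)$ and $w_\pm=e^{\pm\sigma t}w$. These functions decay exponentially, as do their derivatives up to that order. Since $x=\frac12(e^{2\sigma t}+e^{-2\sigma t})w$, integration by parts and Plancherel's theorem give

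$$\int w\cdot Q_m(\mathsf D)x=\frac12\sum_\pm\int e^{\pm2\sigma t}w\cdot Q_m(\mathsf D)w=\frac1{4\pi}\sum_\pm\int\operatorname{Re}Q_m(\xi\pm\mathrm i\sigma)\,\|\hat w_\pm(\xi)\|^2d\xi.$$

By (15), the right-hand side is at least

$$-\frac{D_j}2\sum_\pm\int\|w_\pm\|^2=-D_j\int\frac{\|x\|^2}{\cosh(2\sigma t)}.$$

Multiplying by $-\gamma$ and letting $m\to\infty$ proves (11). ∎
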